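# Predicting Hidden Markov Sources with Half the Redundancy of Lempel–Ziv

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models are statistically easy to predict, but the efficient methods known to work for all of them rely on repeated substrings. On a binary source with $N$ states, these methods use about $N^{1/\Delta}$ symbols to come within $\Delta$ bits per symbol of the source. Known hardness results fix this exponent only up to a constant factor. We determine the constant. We give a polynomial-time forecaster that needs $\tilde O(N^{1/(2\Delta)+1})$ symbols, and we show under the noisy $k$-XOR assumption that no polynomial-time forecaster attains an exponent below $1/(2\Delta)$. Thus the leading term in the redundancy of Lempel–Ziv can be halved efficiently, and under that assumption cannot be reduced further. The upper bound holds for every individual sequence, requires no mixing or nondegeneracy, and extends to all low-rank sequence models.

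## 1 Introduction

In sequential prediction, a forecaster reads $x\in\Sigma^T$ one symbol at a time and announces a distribution $p_t$ before each symbol. Its loss is $\operatorname{Loss}(x)=\sum_t-\ln p_t(x_t)$, which up to rounding is also the length of an arithmetic code for $x$. A standard benchmark is
$$L_N(x)=\min_P-\ln P(x),$$
where $P$ ranges over hidden Markov models (HMMs) with $N$ states. The difference $\operatorname{Loss}(x)-L_N(x)$ is the **regret**, or redundancy. Let $d=|\Sigma|$. We ask how large $T$ must be for the regret to fall below $\Delta T\ln d$, which for $d=2$ means $\Delta$ bits per symbol.

With unlimited computation, $\tilde O(N^2)$ symbols suffice for fixed $d$ and $\Delta$. The efficient methods are far from this: both Lempel–Ziv [1, 2] and high-order Markov models [3, 4] have guarantees that start at $T\approx N^{1/\Delta}$. Sharan, Kakade, Liang and Valiant [4] showed that on large alphabets efficient methods need $N^{\Omega(1/\Delta)}$ symbols, under a hypothesis on random constraint satisfaction. This leaves open the constant in the exponent, and with it the question of whether any efficient method can improve polynomially on counting substrings.

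We answer both questions. Lempel–Ziv cuts the input into phrases that carry about $\ln T$ nats each, and it loses up to $\ln N$ nats at every cut by forgetting the hidden state. We forget the state only at every *second* cut. A pair of phrases has typically never been seen before, but the matrix of pair probabilities has rank at most $N$. We learn it in two steps:

1. We bound the log-loss of a phrase by a convex function of a positive semidefinite matrix. The bound is nearly exact for every HMM, and its Lipschitz constant grows only as $\sqrt N$.
2. We minimize these bounds online with a log-determinant regularizer.

**Table 1:** Binary sequences, with $a>2$ and $\Delta<1/2$ fixed and $N\to\infty$. Terms $o(1)$ in rates and exponents are omitted.

| Forecaster | Regret in bits per symbol at $T=N^a$ | Length for regret $\Delta$ |
|---|---|---|
| Unlimited computation | $0$ | $N^2$ |
| Lempel–Ziv, Markov models [1–4] | $1/a$ | $N^{1/\Delta}$ |
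| **Algorithm 1** (Theorem 3.5) | $\le 1/(2a-2)$ | $\le N^{1/(2\Delta)+1}$ |
| **Any polynomial-time method**, assuming noisy $k$-XOR (Theorem 5.3) | $\ge 1/(2a)$ | $\ge N^{1/(2\Delta)}$ |

Our contributions are the following.

1. **Regret on individual sequences:** We give a deterministic polynomial-time forecaster with the guarantee in Table 1. It improves on the previous rate for every $a>2$.
2. **Sample complexity:** On a trajectory of any HMM, we reach average KL error $\Delta\ln d$ from $N^{1/(2\Delta)+1}\operatorname{poly}(d,\ln N,1/\Delta)$ symbols. The leading term of the exponent shrinks in proportion to the entropy of the source.
3. **Low-rank models:** The same leading exponent holds for every process of rank $N$, whether or not it is an HMM.
4. **Optimality:** Under noisy $k$-XOR, the constant $1/2$ cannot be improved, even for binary sources whose state is determined by their output. Our two bounds differ by a single factor of $N$, whatever the value of $\Delta$.

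## 2 Related work

The redundancy of LZ78 [1] against finite-state sources was bounded by Plotnik, Weinberger and Ziv [2]; Sudan and Xiang [5] give an exposition for HMMs. Feder, Merhav and Gutman [3] compare finite-state and Markov predictors on individual sequences. Sharan et al. [4] show that a window of $r$ symbols predicts any HMM with average KL error at most $(\ln N)/r$. Han, Jiang and Wu [6] determine the minimax prediction risk, with an algorithm that is polynomial for constant $N$ and $d$, and give hardness results for growing parameters. Spectral methods [7] need nondegenerate parameters, while [8, 9] need conditional queries. To our knowledge, no earlier efficient method for general HMMs improves the leading exponent $1/\Delta$.

Several of our ingredients are known. The parser is the generalized Lempel–Ziv scheme studied by Louchard, Szpankowski and Tang [10]. Balle and Mohri [11] learn weighted automata by completing Hankel matrices, and [12, 13] estimate low-rank probability matrices from i.i.d. pairs. Semidefinite relaxations for online matrix prediction are due to Hazan, Kale and Shalev-Shwartz [14], and we use the regularizer of Christiano [15]. Khodak et al. [16] learn predictions for algorithms by running an online learner on a convex upper bound of their cost; we apply this technique to the log-loss of a phrase. Sums of the largest scores appear in the convex surrogates of Lapin, Hein and Schiele [17]. The new ingredients in our upper bound are the pairing of phrases and a multiscale surrogate whose learning cost is linear in $N$.

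Hardness of HMMs via noisy parity goes back to Kearns et al. [18] and Mossel and Roch [19], and Sharan et al. [4] store many parities in one hidden state. We stagger the parities so that the whole state is in use at almost all times, which gives the sharp constant. The square root in our bounds is the one familiar from spectral refutation of $k$-XOR [20] and noisy tensor completion [21].

## 3 Method overview and regret on individual sequences

**Hidden Markov models:** A *process* $Q$ is a distribution on infinite sequences. We write $Q(w)$ for the probability of the prefix $w$, and $Q(v\mid u)=Q(uv)/Q(u)$. An HMM has a state in $[N]$, and at each step it draws a symbol and a new state from a joint distribution that depends on the current state. Throughout, $N,d\ge2$.

Fix an HMM $P$. Let $\beta_h$ be its output process when started in state $h$, and let $R=\frac1N\sum_h\beta_h$. Conditioning on the current state gives the only two properties that we need:
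$$P(v\mid u)\le N R(v),\qquad R(v\mid u)=\sum_{h=1}^N\alpha_h(u)\beta_h(v). \tag{1}$$
Here $\alpha(u)$ is a probability vector, and each statement holds whenever its left side is defined.

**Parameters:** Fix an accuracy $\gamma$ with $1/\gamma$ a positive integer, and set
$$K=\lceil\log_2(2dT/\gamma)\rceil+2,\qquad \ell=K/\gamma,\qquad B=\big\lceil\sqrt{32Nd\ell^3}\,\big\rceil,\qquad \theta=144\,dB^2\ell^5 .$$
Let $A=\theta\ell^2/N=O(d^2\ell^{10})$, and assume $T>AN$. Then set
$$M=d\lfloor 2T/\theta\rfloor,\qquad J=\lceil\log_2(M/\gamma)\rceil,\qquad \sigma=2^{-J},\qquad \tau=\theta\ell^2/T=AN/T .$$
Since $M\le2dT/\theta$, $1/\sigma\le2M/\gamma$ and $N\le T$, we have
$$J+2\le K,\qquad \ln N\le K,\qquad \sigma M\le\gamma,\qquad \tau/\sigma\le4d\ell^3 . \tag{2}$$

**Parsing:** We maintain a $d$-ary tree whose nodes are words. It starts as the empty word $\emptyset$ with its $d$ children. A *phrase* is read by following the input from the root to a leaf. When a leaf has been a phrase $\theta$ times, it receives $d$ children. The tree never has more than $1+\lfloor T/\theta\rfloor\le\lfloor2T/\theta\rfloor$ internal nodes, so it has at most $M$ non-root nodes.

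This cuts $x$ into complete phrases $w_1,\dots,w_n$ and possibly one incomplete phrase. Let $V_i$ be the set of leaves when phrase $i$ begins. The *context* of phrase $i$ is
$$u_i=\emptyset\ \text{ for odd } i,\qquad u_i=w_{i-1}\ \text{ for even } i .$$
A distribution $p$ on $V_i$ induces next-symbol predictions by conditioning on the part of the phrase read so far. Their total loss on the phrase is $-\ln p(w_i)$.

**Claim 3.1.** *For any process $Q$, at most $2T/\ell$ indices $i\le n$ have $Q(w_i)>\tau$.*

*Proof.* At most $T/\ell$ phrases are longer than $\ell$. For each length up to $\ell$, at most $1/\tau$ words have probability above $\tau$, and each is a phrase at most $\theta$ times. These words account for at most $\theta\ell/\tau=T/\ell$ phrases. ∎

**Step 1 - Convex surrogate:** Let $V$ be the current set of leaves. We describe a prediction by real scores $y_{v,j}$ for $v\in V$ and $0\le j\le J$, where $y_{v,j}$ counts probability in units of $2^{-j}$. For each $j$, keep the $\ell2^j$ largest scores, or all of them if there are fewer. Set the other scores and all negative scores to zero, and call the result $\bar y$. Define
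$$\Pi(y)=\sum_{v,j}2^{-j}\bar y_{v,j},\qquad p_y(v)=\frac{\sigma+\sum_j2^{-j}\bar y_{v,j}}{\sigma|V|+\Pi(y)} .$$

The loss $-\ln p_y(v)$ is not convex in $y$, and it is very steep near zero. We therefore write $-\ln$ as a supremum of its tangents and cap their slopes. For $z\in\mathbb R^{J+1}$ let
$$\phi(z)=\sup_{c\ge\sigma}\Big\{1-\ln c-\frac\sigma c-\sum_{j=0}^J\min\Big\{\frac{2^{-j}}c,K\Big\}z_j\Big\}.$$
Writing $y_v=(y_{v,j})_j$, our surrogate is
$$U_v(y)=\phi(y_v)+(1+\gamma)\Pi(y)+\gamma-1 .$$
Call $y$ *regular* if $y\ge0$, $\sum_{v,j}2^{-j}y_{v,j}\le1$, and $y_{v,j}\in\{0\}\cup[1,\infty)$ for all $j<J$. On regular scores, capping the slopes costs nothing (proof in A.1).

**Lemma 3.2.** *For each $v\in V$:*

1. *$U_v$ is convex and $3K\ell$-Lipschitz with respect to $\|\cdot\|_\infty$.*
2. *For every $y$, $\ -\ln p_y(v)\le U_v(y)$.*
3. *For regular $y$, $\ U_v(y)\le-\ln\big(\sigma+\sum_j2^{-j}y_{v,j}\big)+2\gamma$.*

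The scores for all contexts are stored in one matrix from
$$\mathcal X=\{X\in\mathbb R^{D\times D}: X\succeq0,\ X_{rr}\le1\text{ for all }r\},\qquad D=2MK .$$
When a node is created, it receives one unused index for its role as a context. A non-root node $v$ also receives $J+1$ indices $(v,j)$ for its role as a phrase. This uses at most $M+1+M(J+1)\le D$ indices. The scores for phrase $i$ are
$$y^i(X)_{v,j}=B\cdot X_{u_i,(v,j)},\qquad v\in V_i .$$
Every HMM can be represented in $\mathcal X$, apart from the few phrases counted in Claim 3.1 (proof in A.2).

**Lemma 3.3.** *If $P(x)>0$, there is $X^*\in\mathcal X$ such that for every $i$ the scores $y^i(X^*)$ are regular, and*
$$\sum_j2^{-j}y^i(X^*)_{v,j}=R(v\mid u_i)\qquad\text{for all }v\in V_i\text{ with }R(v)\le\tau .$$

The scales are what allow $B$ to grow as $\sqrt N$. Using the factorization in (1) directly gives $B$ proportional to $N$, and costs another factor of $N$ in the sample size.

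**Step 2 - Online matrix learning:** If the last phrase is incomplete, extend it arbitrarily to a leaf $w_{n+1}$. This can only increase the loss. There are then at most $T$ rounds, with convex losses
$$F_i(X)=U_{w_i}(y^i(X)).$$
Each $F_i$ is $G$-Lipschitz in the entrywise maximum norm, where $G=3BK\ell$.

> **Algorithm 1.** Set $\eta=\gamma/(4G^2)$. For each phrase $i=1,2,\dots$:
>
> 1. Compute a rational matrix $\tilde X_i$ that is entrywise within $\gamma/G$ of
> $$X_i=\arg\min_{X\in\mathcal X}\ \sum_{s<i}F_s(X)-\frac1\eta\ln\det(I+X).$$
> 2. Predict the symbols of the phrase using $p_y$, where $y=y^i(\tilde X_i)$.
> 3. After reading $w_i$, record $F_i$ and update the tree.

The analysis of this step is standard (proof in A.3).

**Lemma 3.4.** *Algorithm 1 runs in time $\operatorname{poly}(T,d,1/\gamma)$. For every $X\in\mathcal X$, it satisfies $\sum_iF_i(\tilde X_i)\le\sum_iF_i(X)+3\gamma T$.*

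Combining the two steps gives our main result.

**Theorem 3.5.** *With $A=O\big(d^2\gamma^{-10}\ln^{10}(dT/\gamma)\big)$ as above, Algorithm 1 satisfies the following for every $x\in\Sigma^T$.*

1. *If $T>AN$, then*
$$\operatorname{Loss}(x)\le L_N(x)+\frac{\ln N}{2\ln\frac T{AN}}\,T\ln d+9\gamma T .$$
2. *If $T>AN^2$, then*
$$\operatorname{Loss}(x)\le\Big(1+\frac{\ln N}{2\ln\frac T{AN^2}}\Big)L_N(x)+9\gamma T .$$

*Proof.* Let $P$ attain $L_N(x)$, and take $X^*$ from Lemma 3.3. By Lemma 3.2(3), every round has $F_i(X^*)\le\ln(1/\sigma)+2\gamma\le K+2\gamma$. If $i\le n$ and $R(w_i)\le\tau$, then also $F_i(X^*)\le-\ln R(w_i\mid u_i)+2\gamma$. By Claim 3.1, the second bound covers all but $2T/\ell+1$ rounds. The terms $-\ln R(w_i\mid u_i)$ are nonnegative, so Lemmas 3.2(2) and 3.4 give
$$\operatorname{Loss}(x)\le\sum_{i=1}^n-\ln R(w_i\mid u_i)+(2T/\ell+1)K+5\gamma T .$$

Group the complete phrases into $\lceil n/2\rceil$ blocks $w_1w_2,\ w_3w_4,\dots$. By the choice of contexts, the sum above equals $\sum_{\text{blocks}}-\ln R(\text{block})$. Apply the inequality in (1) to each block, conditioning on everything before it. This bounds the sum by $-\ln P(x)+\lceil n/2\rceil\ln N$.

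Now suppose that $n\le n_0+2T/\ell$. Using $\ln N\le K=\gamma\ell$ and $T\ge2\ell$, we obtain
$$\operatorname{Loss}(x)\le L_N(x)+\frac{n_0}2\ln N+8\gamma T+2K\le L_N(x)+\frac{n_0}2\ln N+9\gamma T .$$

For the first result, apply Claim 3.1 to the uniform process. All but $2T/\ell$ complete phrases have $|w_i|\ln d\ge\ln(1/\tau)$. Their lengths sum to at most $T$, so we may take $n_0=T\ln d/\ln(1/\tau)$.

For the second result, apply Claim 3.1 to $R$. By (1), all but $2T/\ell$ complete phrases have $P(w_i\mid w_1\cdots w_{i-1})\le N\tau<1$. So we may take $n_0=L_N(x)/\ln\frac1{N\tau}$. Substituting $\tau=AN/T$ finishes both cases. ∎

For fixed $d$, $T=\lceil N^a\rceil$ with $a>1$, and $\gamma=1/\lceil\ln T\rceil$, the factor $A$ is polylogarithmic. The regret is then at most $\big(\frac1{2a-2}+o(1)\big)T\ln d$, as in Table 1. Arithmetic coding turns Algorithm 1 into a polynomial-time compressor with this redundancy, plus at most two bits.

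## 4 Learning from one trajectory and competing with low-rank models

**Sample complexity:** When $x$ is drawn from an HMM, Theorem 3.5 bounds both the average error studied in [4] and the next-symbol risk studied in [6]. For the latter we use an online-to-batch conversion, as in [6]. Let $H$ denote entropy in nats.

**Theorem 4.1.** *Let $x\in\Sigma^T$ be drawn from an $N$-state HMM $P$ with $H(x)\le\mu T\ln d$, where $\mu\in[0,1]$. Let $\Delta\in(0,1)$, and suppose that*
$$T\ge N^{\min\left\{\frac1{2\Delta}+1,\ \frac\mu{2\Delta}+2\right\}}\cdot\operatorname{poly}(d,\ln N,1/\Delta)$$
*for a sufficiently large fixed polynomial.*

1. *For a suitable $\gamma$, Algorithm 1 satisfies $\frac1T\sum_t\mathbb E\,\mathrm{KL}\big(P(\cdot\mid x_{<t})\,\|\,p_t\big)\le\Delta\ln d$.*
2. *If the HMM is stationary, one can compute in polynomial time a distribution $\hat p$ for the next symbol with $\mathbb E\,\mathrm{KL}\big(P(\cdot\mid x)\,\|\,\hat p\big)\le\Delta\ln d+(\ln N)/T$.*

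*Proof.* The sum of the expected divergences equals $\mathbb E\operatorname{Loss}(x)-H(x)$, and $\mathbb E L_N(x)\le H(x)$. Put $s=(\ln N)/(2\Delta)$ and $1/\gamma=\lceil18(s+1)/\Delta\rceil$, so that $9\gamma\le\Delta\ln d/(s+1)$.

Since $A$ is polylogarithmic in $T$, the hypothesis gives $T\ge e^{s+1}AN$ or $T\ge e^{\mu s+1}AN^2$. The corresponding part of Theorem 3.5 bounds the average divergence by $\Delta\ln d$ times
$$\frac s{s+1}+\frac1{s+1}\qquad\text{or}\qquad\frac{\mu s}{\mu s+1}+\frac1{s+1}.$$
Both quantities are at most one, which proves the first result.

For the second, run Algorithm 1 with horizon $T$ on the last $t$ symbols of $x$, for each $t=0,\dots,T-1$. Let $\hat p$ be the average of the $T$ next-symbol predictions. Convexity and stationarity give $\mathbb E[-\ln\hat p(x_{T+1})]\le\mathbb E\operatorname{Loss}(x)/T$. Extend the process to negative times. The past and the future are independent given the state, so
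$$H(x)\le\ln N+H(x\mid x_{\le0})\le\ln N+T\,H(x_{T+1}\mid x).$$
The risk is $\mathbb E[-\ln\hat p(x_{T+1})]-H(x_{T+1}\mid x)$, so the claim follows from the first result. ∎

**Low-rank models:** A process $P$ has *rank* at most $N$ if its conditional laws $P(\cdot\mid u)$, viewed as functions on words, span a space of dimension at most $N$. The coefficients in (1) may then be negative. Our method still applies, with a larger value of $B$ (proof in A.4).

**Corollary 4.2.** *Run Algorithm 1 with $B=\lceil4N^{3/2}d\ell^3\rceil$, so that $A=O(N^2d^3\ell^{13})$. For every process $P$ of rank at most $N$, both parts of Theorem 3.5 hold with $-\ln P(x)$ in place of $L_N(x)$.*

## 5 Showing that the factor one half is optimal

**Noisy $k$-XOR:** Our lower bound uses the following standard assumption, also called sparse LPN. It originates in [22, 23]. Its threshold matches spectral algorithms [20] and is supported by statistical-query and sum-of-squares lower bounds [24, 25].

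**Assumption 5.1.** *Fix $k\ge3$, $\nu\in(0,1/2)$ and $\zeta>0$. Consider at most $r^{k/2-\zeta}$ samples $(S,y)$, where the sets $S$ are independent uniform $k$-subsets of $[r]$. In the planted case, $y=\bigoplus_{i\in S}s_i\oplus\operatorname{Ber}(\nu)$, with independent noise and one uniform secret $s\in\{0,1\}^r$. In the null case, the labels are independent uniform bits. Every randomized polynomial-time algorithm distinguishes the two cases with advantage $o(1)$ as $r\to\infty$.*

**A source of staggered parities:** Fix rationals $a\ge1$ and $0<\rho<1/(2a)$, a rational noise rate $\nu\in(0,1/2)$, and an integer $C\ge2$. Choose an even $k$ such that $\rho k$ is an integer and $a(\rho k+2)\le k/2-1$. For a growing integer $b$, put
$$q=2^b,\qquad W=kb,\qquad m=CW,\qquad N=q^{\rho k+2},\qquad T=\lceil N^a\rceil\le q^{k/2-1}.$$
Call $t\in(W,m]$ a *check position* if $\lfloor\rho t\rfloor>\lfloor\rho(t-1)\rfloor$. There are $\rho(m-W)$ check positions, and any $W$ consecutive positions contain at most $\rho W$ of them. Each check position $t$ has its own tables $s_{t,1},\dots,s_{t,k}:\{0,1\}^b\to\{0,1\}$.

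The source emits independent blocks $z_1\cdots z_m$, all using the same tables. At a non-check position it emits a fresh uniform bit. At a check position $t$, it splits the preceding $W$ bits into $b$-bit strings $c_1,\dots,c_k$ and emits
$$z_t=s_{t,1}(c_1)\oplus\cdots\oplus s_{t,k}(c_k)\oplus\operatorname{Ber}(\nu).$$
The inputs of one parity include the outputs of earlier ones. The source is nevertheless pseudorandom (proof in A.5).

**Lemma 5.2.** *Suppose Assumption 5.1 holds and the tables are independent and uniform. Then no randomized polynomial-time test distinguishes the first $T$ output bits from uniform bits with advantage bounded away from zero for all large $b$.*

**Theorem 5.3.** *Suppose Assumption 5.1 holds. Fix a rational $a\ge1$, a number $\delta\in(0,1)$, and a randomized forecaster that runs in time $\operatorname{poly}(N,T)$. For infinitely many $N$, there is a binary $N$-state HMM whose first $T=\lceil N^a\rceil$ symbols satisfy*
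$$H(x)\le\Big(1-\frac1{2a}+\delta\Big)T\ln2\qquad\text{and}\qquad\mathbb E\operatorname{Loss}(x)\ge(1-\delta)T\ln2 .$$
*In particular, the expected regret and the average KL error are at least $\frac1{2a}-2\delta$ bits per symbol.*

*Proof.* We may take $\delta$ rational. For fixed tables, the source needs to remember its position in the block, its last $b$ bits, and a partial XOR for each check position among the next $W$. This takes at most $mq2^{\rho W}=mq^{\rho k+1}\le N$ states for large $b$.

Its entropy in bits per symbol is $1-\rho(1-1/C)(1-h_2(\nu))+o(1)$, where $h_2$ is the binary entropy. Choosing $\rho$ close to $1/(2a)$, $C$ large and $\nu$ small gives the first inequality for all tables.

Suppose that for all large $b$, the second inequality fails for every choice of tables. Consider the test that accepts when $\operatorname{Loss}(x)\le(1-\delta/2)T\ln2$. By Markov's inequality, it accepts the source with probability at least $\delta/2$. Once its coins are fixed, the forecaster defines a distribution on $\{0,1\}^T$, so the test accepts at most $2^{(1-\delta/2)T}$ strings. It therefore accepts uniform bits with probability at most $2^{-\delta T/2}$. This contradicts Lemma 5.2. ∎

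**Comparison with Lempel–Ziv:** A simpler version of this source shows, with no assumption, that the rate $1/a$ in Table 1 is tight for LZ78 itself (proof in A.6).

**Claim 5.4.** *Fix $a>1$ and $\delta>0$. For infinitely many $N$, there is a binary $N$-state HMM on which the expected LZ78 code length for $T=\lceil N^a\rceil$ symbols exceeds the entropy by at least $(1/a-\delta)T$ bits.*

## 6 Conclusion and future work

Under the noisy $k$-XOR assumption, the sample exponent for efficiently predicting binary HMMs to within $\Delta$ bits per symbol lies between $1/(2\Delta)$ and $1/(2\Delta)+1$. The leading constant is thus half of the one attained by counting substrings.

Two limitations remain. We do not determine the additive term in the exponent. Also, Algorithm 1 solves a semidefinite convex program for each phrase, so it is much slower than Lempel–Ziv on the same input. It would be useful to know whether the same redundancy is possible in nearly linear time.

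## A Proofs of main results

### A.1 Proof of Lemma 3.2

*Part 1.* The function $\phi$ is a supremum of affine functions whose intercepts are bounded above and whose slopes lie in $[-K,0]$. It is therefore finite and convex, and
$$\phi(z')\le\phi(z)+K\sum_j(z_j-z'_j)_+\qquad\text{for all }z,z'. \tag{3}$$
Next,
$$\sum_v\bar y_{v,j}=\max_{S\subseteq V,\ |S|\le\ell2^j}\ \sum_{v\in S}y_{v,j}$$
is convex and $\ell2^j$-Lipschitz. So $U_v$ is convex, with Lipschitz constant at most $K(J+1)+2\ell(J+1)\le3K\ell$.

*Part 2.* For $z\ge0$, choosing $c=\sigma+\sum_j2^{-j}z_j$ in the supremum shows that $\phi(z)\ge-\ln c$. Together with $\ln t\le t-1$ and $\sigma|V|\le\gamma$, this gives
$$-\ln p_y(v)\le\phi(\bar y_v)+\gamma+\Pi(y)-1 .$$
If $y_{v,j}>\bar y_{v,j}$, then $y_{v,j}$ is positive and was discarded. It is then no larger than any of the $\ell2^j$ scores that were kept. Hence
$$K\sum_j(y_{v,j}-\bar y_{v,j})_+\le K\sum_j\frac1{\ell2^j}\sum_{v'}\bar y_{v',j}=\gamma\Pi(y).$$
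By (3), $\phi(\bar y_v)\le\phi(y_v)+\gamma\Pi(y)$, which proves the claim.

*Part 3.* Let $y$ be regular, and put $t=\sigma+\sum_j2^{-j}y_{v,j}\le2$. Since $\Pi(y)\le1$, it suffices to show that $\phi(y_v)\le-\ln t$. Fix $c\ge\sigma$.

If $2^{-j}/c\le K$ for every $j$ with $y_{v,j}>0$, the expression in the supremum equals $1-\ln c-t/c\le-\ln t$.

Otherwise, some $j$ has $y_{v,j}>0$ and $2^{-j}/c>K$. Since $2^{-J}/c\le1$, we have $j<J$, and so $y_{v,j}\ge1$. By (2), the expression is then at most $1+\ln(1/\sigma)-K\le-1\le-\ln t$. ∎

### A.2 Proof of Lemma 3.3

For $z\in(0,1]$ let $\lambda(z)=\lceil\log_2(1/z)\rceil$, so that $1\le z2^{\lambda(z)}<2$. Every context $u$ that occurs has $R(u)>0$, by (1) and $P(x)>0$.

For each such $u$, and each non-root node $v$ with $R(v)\le\tau$, define vectors with coordinates $(h,r)\in[N]\times\mathbb Z_{\ge0}$:
$$f_u(h,r)=\alpha_h(u)\,2^{r/2}\,\mathbf 1\big[r=\lambda(\alpha_h(u))\big],$$
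$$g_{v,j}(h,r)=\beta_h(v)\,2^{j-r/2}\,\mathbf 1\big[\min\{J,\ r+\lambda(\beta_h(v))\}=j\big].$$
A coordinate is zero when its leading factor is zero. If $R(v)>\tau$, set $g_{v,j}=0$.

For $R(v)\le\tau$, the inner product $\langle f_u,g_{v,j}\rangle$ is the sum of the nonzero terms $2^j\alpha_h(u)\beta_h(v)$ over those $h$ with
$$\min\{J,\ \lambda(\alpha_h(u))+\lambda(\beta_h(v))\}=j .$$
When $j<J$, each such term is at least one. Each $h$ with $\alpha_h(u)\beta_h(v)>0$ contributes to exactly one $j$, so (1) gives
$$\sum_j2^{-j}\langle f_u,g_{v,j}\rangle=R(v\mid u).$$
The set $V_i$ is prefix-free, so $\sum_{v\in V_i}R(v\mid u_i)\le1$. Hence the scores $\langle f_{u_i},g_{v,j}\rangle$ are regular.

It remains to bound the norms. First, $\|f_u\|^2\le2\sum_h\alpha_h(u)=2$. Second, a nonzero coordinate of $g_{v,j}$ has $r\ge j-\lambda(\beta_h(v))$. Summing a geometric series over $r$ gives
$$\|g_{v,j}\|^2\le\sum_{h:\,\beta_h(v)>0}\beta_h(v)^2\,2^{\,j+1+\lambda(\beta_h(v))}\le4\cdot2^j\sum_h\beta_h(v)\le\frac{4N\tau}\sigma\le\frac{B^2}2,$$
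where the last step uses (2).

Let $X^*$ be the Gram matrix of the vectors $f_u/\sqrt2$ and $\sqrt2\,g_{v,j}/B$, with zero vectors at all other indices. All these vectors have norm at most one, so $X^*\in\mathcal X$. Moreover $B\,X^*_{u,(v,j)}=\langle f_u,g_{v,j}\rangle$. ∎

### A.3 Proof of Lemma 3.4

We use the standard bound for follow-the-regularized-leader [26, Theorem 2.11]. Suppose there are at most $T$ convex $G$-Lipschitz losses, and the regularizer is $\kappa$-strongly convex in the same norm. Then the regret is at most the range of the regularizer plus $TG^2/\kappa$.

Let $\psi(X)=-\ln\det(I+X)$. By Hadamard's inequality, $-D\ln2\le\psi\le0$ on $\mathcal X$. Put $S=I+X$. The second derivative of $\psi$ in a symmetric direction $E$ is $\|S^{-1/2}ES^{-1/2}\|_F^2$. Since $\|S^{1/2}e_r\|^2=S_{rr}\le2$,
$$|E_{rs}|=\big|(S^{1/2}e_r)^\top\,S^{-1/2}ES^{-1/2}\,(S^{1/2}e_s)\big|\le2\,\|S^{-1/2}ES^{-1/2}\|_F .$$
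So $\psi/\eta$ is $\frac1{4\eta}$-strongly convex in the entrywise maximum norm. The regret of the exact iterates $X_i$ is therefore at most
$$\frac D\eta+4\eta G^2T=\frac{72MB^2K^3\ell^2}\gamma+\gamma T\le\frac{K^3}{\gamma\ell^3}\,T+\gamma T\le2\gamma T .$$
Here we used $M\le2dT/\theta$, the definition of $\theta$, and $K/\ell=\gamma$. The functions $F_i$ depend only on $x$, so replacing $X_i$ by $\tilde X_i$ adds at most $\gamma$ per round.

For the running time, the supremum defining $\phi$ splits into at most $J+2$ intervals of $c$. On each interval the expression has the form $c_0-\ln c-c_1/c$ and can be maximized explicitly. So the objective in Algorithm 1 can be evaluated to any precision in polynomial time.

The set $\mathcal X$ is bounded, has polynomial dimension and efficient separation, and contains a ball of symmetric matrices around $I/2$. The ellipsoid method therefore minimizes the objective to inverse-polynomial accuracy in polynomial time. Strong convexity converts this into the required entrywise accuracy. ∎

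### A.4 Proof of Corollary 4.2

We may assume $P(x)>0$. Let $\mathcal C$ be the pointwise closure of the set of conditional laws of $P$. It is a compact set of processes in a space of dimension at most $N$. By continuity, it is closed under conditioning on words of positive probability.

Choose a basis of its span from $\mathcal C$ with maximum absolute determinant, that is, a barycentric spanner [27]. Repeat elements if necessary to get a list $\beta_1,\dots,\beta_N$. By Cramer's rule, every element of $\mathcal C$ is a linear combination of the $\beta_h$ with coefficients in $[-1,1]$.

Let $R=\frac1N\sum_h\beta_h$. The inequality in (1) follows at once. Each $R(\cdot\mid u)$ is a convex combination of processes $\beta_h(\cdot\mid u)\in\mathcal C$. So the identity in (1) holds with $\alpha(u)\in[-1,1]^N$.

To prove Lemma 3.3 in this setting, take $f_u=\alpha(u)$. Take $g_{v,J}=(\beta_h(v)/\sigma)_h$ when $R(v)\le\tau$, and set all other $g_{v,j}$ to zero. The only nonzero scores are $R(v\mid u)/\sigma$, at scale $J$, so the scores are regular. By (2),
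$$\|f_u\|\le\sqrt N,\qquad\|g_{v,j}\|\le N\tau/\sigma\le B/\sqrt N .$$
The Gram matrix of the vectors $f_u/\sqrt N$ and $\sqrt N\,g_{v,j}/B$ is the required $X^*$. The rest of the proof of Theorem 3.5 is unchanged. ∎

### A.5 Proof of Lemma 5.2

Take $r=kq$ variables and split them into $k$ groups of size $q$. Keep only the samples whose set contains one variable from each group. A sample is kept with probability at least $k!/k^k$. A kept sample consists of independent uniform strings $c_1,\dots,c_k\in\{0,1\}^b$ and a label. The label is either uniform, or equal to $\bigoplus_es_e(c_e)\oplus\operatorname{Ber}(\nu)$ for uniform tables $s_1,\dots,s_k$.

Let $t_1<\dots<t_g$ be the check positions, where $g=O(\log q)$. Hybrid $i$ is the source modified to emit fresh uniform bits at $t_1,\dots,t_i$ in every block. Hybrid $0$ is the original source and hybrid $g$ is uniform. In hybrids $i-1$ and $i$, all bits of a block before position $t_i$ are independent and uniform.

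Given $\lceil T/m\rceil$ kept samples, build one block from each as follows.

- Place $c_1\cdots c_k$ in the $W$ positions before $t_i$, and place the label at $t_i$.
- Fill the earlier positions with uniform bits.
- Generate the later positions as the source does, using newly drawn tables shared by all blocks.

Planted samples produce hybrid $i-1$, and null samples produce hybrid $i$. Suppose a test distinguishes hybrids $0$ and $g$ with constant advantage for all large $b$. Choosing $i$ uniformly from $[g]$ then gives a test for kept samples with advantage $\Omega(1/\log q)$.

To amplify this advantage, take $\lceil\log^3q\rceil$ disjoint batches of kept samples. For each batch, draw fresh uniform tables $s'_e$ and add $\bigoplus_es'_e(c_e)$ to its labels. In the planted case, the batches become independent planted instances with uniform secrets. In the null case, they remain independent null instances.

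Compare the acceptance frequency on these batches with the frequency on equally many simulated null batches. By Hoeffding's inequality, this distinguishes the two cases with advantage $1-o(1)$. With probability $1-o(1)$, it suffices to start from $O(T\log^3q)\le r^{k/2-1/2}$ samples. This contradicts Assumption 5.1. ∎

### A.6 Proof of Claim 5.4

Fix a rational $0<\rho<1/a$ and an integer $C\ge2$. Let $W\to\infty$ with $\rho W$ an integer. Use independent blocks of length $m=CW$ with check positions as in Section 5, but set $z_t=z_{t-W}$ at each check position. This source needs at most $N=m2^{\rho W}$ states, so $T=2^{(a\rho+o(1))W}$. Its entropy is $(1-\rho(1-1/C)+o(1))T$ bits.

The bits in any window of length $W$ lie in distinct residue classes modulo $W$. They are therefore copies of distinct fresh bits, and the window is uniform. Two windows that start more than $2m$ apart are independent, so they agree with probability $2^{-W}$. Every window also contains at least $(1-\rho)W$ fresh bits, so it agrees with any given earlier window with probability at most $2^{-(1-\rho)W}$. The expected number of windows that repeat an earlier window is thus at most
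$$T\big(T2^{-W}+2m\,2^{-(1-\rho)W}\big)=o(T).$$

An LZ78 phrase of length $L$ is an earlier phrase followed by one bit, so it contains at least $L-W$ repeated windows. With probability $1-o(1)$, the number of phrases is therefore $c\ge(1-o(1))T/W$. LZ78 spends at least $\log_2j$ bits on phrase $j$, so its code length is then at least $\log_2c!\ge(a\rho-o(1))T$.

The expected redundancy per symbol is thus at least $a\rho-1+\rho(1-1/C)-o(1)$. This exceeds $1/a-\delta$ once $\rho$ is close to $1/a$ and $C$ and $W$ are large. ∎
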